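# THE CRITICAL TRUST-REGION NORM FOR DIRICHLET CONTROL OF TWO-DIMENSIONAL FLOWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trust-region POD method of Arian, Fahl and Sachs steers a viscous flow by boundary data $u(t)g(x)$ and measures its steps in $L^2(0,T)$. We ask whether the Navier-Stokes equations tolerate this norm. For finitely many smooth actuators on a smooth bounded planar domain, and for the driven cavity, we prove that every square integrable control generates a global flow, unique in a suitable class. The flow depends analytically on the control, with derivatives bounded on balls. Galerkin models built on an unsteady lifting of the boundary data obey the same bounds, uniformly in the basis. In general the exponent 2 cannot be lowered. For a channel with two suitable smooth actuators and a generic target, neither the objective nor its gradient is Lipschitz on any $L^p$ ball about the origin when $p<2$.

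**Key words.** Navier-Stokes, Dirichlet control, trust region, proper orthogonal decomposition, boundary layer

**Subject classification.** Applied Analysis

**1. Introduction.** We determine in which Lebesgue norms a trust region for Dirichlet flow control can be posed. The trust-region proper orthogonal decomposition (TRPOD) method of Arian, Fahl and Sachs [3] minimizes a tracking functional $f$ over boundary data $u(t)g(x)$, using steps with $\|s\|_{L^2}\le\delta_k$. Its convergence theorem is stated after discretization. It assumes a Lipschitz bound for $\nabla f$, a bound for the curvature of the reduced models, and sufficiently accurate model gradients. Much later work concerns the accuracy of the models, see e.g. [10, 17]. The first two assumptions raise a more basic question. Does a control in such a trust region generate a flow at all, and do the constants survive refinement of the control space?

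Scaling shows that this is a borderline question. A wall pulse of duration $h$ and unit $L^2$ norm creates a layer of velocity $h^{-1/2}$ and thickness $h^{1/2}$. Its Reynolds number is independent of $h$, but its kinetic energy is of order $h^{-1/2}$. Its norm in each Serrin class $L^a(0,T;L^q)$, $1/a+1/q=1/2$, $q<\infty$, is at least of order $h^{-1/(2q)}$.

For this reason the theories known to us do not apply. Finite energy solutions require fractional time derivatives of the control [8]. Raymond [13] treats rough data for the linear equations and more regular data for the nonlinear ones. The very weak solutions of Amann [2] and of Farwig, Galdi and Sohr [6] lie in Serrin classes with $q<\infty$; see [7] for global weak solutions and [4] for irregular domains. Rough rotation of a disc is treated in [11], where symmetry removes the nonlinearity. The closest result is due to Agresti, Blessing and Luongo [1], who obtain global solutions in a channel for tangential fractional noise with Hurst index above $3/4$. Their Remark 1.4 names square integrable wall velocities as a possible extension, provided the Stokes response is continuous in time with values in some $L^q$, $q>2$. The pulses above show that this proviso fails for general $L^2$ data.

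We prove global well-posedness in $L^2$, without smallness, for finitely many smooth actuators in two dimensions. Blowing and suction are allowed on smooth domains, and the corner singularities of the cavity are included. The main step is to enlarge Ladyzhenskaya's framework by a space of tangential boundary layers, which are only square integrable in the normal direction. We then show that a shear instability destroys the Lipschitz bounds in $L^p$ for every $p<2$.

Section 2 introduces the problem and the space of layers. Section 3 estimates the Stokes response. Section 4 contains the main theorem and its consequences for TRPOD. Section 5 gives two counterexamples, and section 6 discusses the scope of the results.

**2. The Control Problem and a Space of Boundary Layers.** We scale the viscosity to one and consider, in $Q=\Omega\times(0,T)$,

$$y_t-\Delta y+(y\cdot\nabla)y+\nabla p=0,\quad \operatorname{div}y=0,\quad y|_{\partial\Omega}=\sum_{i=1}^n u_i(t)g_i(x),\quad y(0)=y_0. \tag{2.1}$$

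The control space is $\mathcal U=L^2(0,T)^n$. With $\nu$ the outer normal, we treat two configurations.

- **(S)** $\Omega$ is a bounded $C^\infty$ domain in $\mathbb R^2$, or the channel $(\mathbb R/2\pi\mathbb Z)\times(0,1)$. The $g_i$ are smooth and $\int_{\partial\Omega}g_i\cdot\nu=0$. We put $\Gamma=\partial\Omega$.
- **(C)** $\Omega=(0,1)^2$, and $\Gamma$ consists of the top and bottom walls. The $g_i$ are tangential and smooth on these two closed segments, and zero on the side walls. They need not vanish at the corners.

Both examples of [3] belong to (C). For $y^d\in L^2(Q)$ and measurable $\Omega_{obs}\subset\Omega$, the objective is

$$f(u)=\frac12\int_0^T\!\!\int_{\Omega_{obs}}|y(u)-y^d|^2\,dx\,dt. \tag{2.2}$$

Let $\mathcal V$ be the divergence free fields in $C_c^\infty(\Omega)$, let $H$ and $V$ be its closures in $L^2$ and $H_0^1$, and let $A:V\to V'$ be the Stokes operator [16]. We assume $y_0\in H$. The $L^2$ norm and pairing in space are $\|\cdot\|$ and $(\cdot,\cdot)$. We write $\operatorname{curl}\zeta=(\partial_2\zeta,-\partial_1\zeta)$ and $\operatorname{rot}\varphi=\partial_1\varphi_2-\partial_2\varphi_1$, so that $(\operatorname{curl}\zeta,\varphi)=(\zeta,\operatorname{rot}\varphi)$ for $\varphi\in\mathcal V$.

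Let $d=\operatorname{dist}(x,\Gamma)$. On a thin collar $\{d\le d_0\}$ we use coordinates $(\sigma,d)$, where $\sigma$ is the nearest point of $\Gamma$. The unit field $\tau=\operatorname{curl}d$ is divergence free and tangent to the level curves of $d$. Fix $\chi\in C_c^\infty[0,d_0)$ with $\chi=1$ near $0$. A *layer* is a field

$$[\theta]=\chi(d)\,\theta(\sigma,d)\,\tau,\qquad \theta\in\mathcal B:=L^2(0,\infty;H^2(\Gamma)).$$

For the rest of the flow we use the norm

$$\|v\|_*=\|v\|_{L^4(\Omega)}+\operatorname*{ess\,sup}_{0<d<d_0}\|v(\cdot,d)\|_{L^2(\Gamma)}.$$

In case (C), let $Y$ be the space defined by this norm. In case (S), let $Y$ be the real interpolation space $(L^2(\Omega),H^1(\Omega))_{1/2,1}$. Ladyzhenskaya's inequality, the multiplicative trace inequality and [5, §3.5] give in both cases

$$\|v\|_*\le C\|v\|_Y,\qquad \|v\|_Y\le C\|v\|^{1/2}\|v\|_{H^1}^{1/2}. \tag{2.3}$$

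Let $X\subset L^2(\Omega)$ be the Banach space of sums $v=[\theta]+\rho$, normed by $\inf(\|\theta\|_{\mathcal B}+\|\rho\|_Y)$. We define the convection term by

$$\langle B(v,w),\varphi\rangle=-\int_\Omega (v\cdot\nabla)\varphi\cdot w\,dx,\qquad\varphi\in\mathcal V.$$

LEMMA 2.1. *For $v,w\in X$ we have $\|B(v,w)\|_{V'}\le C\|v\|_X\|w\|_X$.*

Proof: For two elements of $Y$ use the $L^4$ norm. For a layer and an element of $Y$, in either order, use

$$\int_\Omega|[\theta]|^2|\rho|^2\le C\int_0^{d_0}\|\theta(\cdot,d)\|_{L^\infty(\Gamma)}^2\|\rho(\cdot,d)\|_{L^2(\Gamma)}^2\le C\|\theta\|_{\mathcal B}^2\|\rho\|_*^2.$$

For two layers, integrate by parts along the level curves of $d$:

$$\langle B([\theta],[\vartheta]),\varphi\rangle=\int_\Omega\chi^2\,\varphi\cdot(\tau\cdot\nabla)(\theta\vartheta\tau).$$

Only tangential derivatives occur, so this is bounded by $C\|\theta\|_{\mathcal B}\|\vartheta\|_{\mathcal B}\|\varphi\|_*$. Finally $\|\varphi\|_*\le C\|\nabla\varphi\|$. □

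**3. The Stokes Response to Square Integrable Controls.** As in [13], we remove the normal velocity by a potential flow. Let $W_i=\nabla q_i$, where $\Delta q_i=0$ and $\partial_\nu q_i=g_i\cdot\nu$. For sliding walls, in particular in case (C), $W_i=0$. Write $g_i-W_i=\gamma_i\tau$ on $\Gamma$. We define bounded operators from $L^2(\Omega)$ to $V'$ by

$$D_iv=B(W_i,v)+B(v,W_i),\qquad D(u)=\sum_i u_iD_i.$$

Let $G_i\in H\cap Y$ be the steady Stokes flow with boundary values $g_i-W_i$, so that $(G_i,\Delta\varphi)=0$ for $\varphi\in\mathcal V$. In case (S) it is smooth.

In case (C) it is constructed as follows. By a partition of unity and symmetry, it suffices to treat a profile $\gamma$ supported in $[0,2/3)$ on the bottom wall. Let $\alpha$ be the polar angle and put

$$\eta(x)=\gamma(x_1)\chi(x_2),\qquad \Phi(x)=|x|\,\frac{\pi^2\sin\alpha-2\pi\alpha\sin\alpha-4\alpha\cos\alpha}{\pi^2-4}.$$

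The function $\Phi$ is Taylor's biharmonic corner solution [15]. It vanishes on both axes, with $\partial_2\Phi=1$ on $x_2=0$ and $\partial_1\Phi=0$ on $x_1=0$. In the square, each $\varphi\in\mathcal V$ has a compactly supported stream function. Hence

$$(q,\operatorname{rot}\varphi)=0\quad\text{for all harmonic }q\text{ and all }\varphi\in\mathcal V. \tag{3.1}$$

Since $\Delta(\eta\Phi)-\eta(0)\Delta\Phi$ is bounded, (3.1) and the Lax-Milgram lemma give the steady flow $G\in\operatorname{curl}(\eta\Phi)+V$.

The next lemma contains the main estimates. Spaces are complexified where necessary.

LEMMA 3.1. *For $\lambda\neq0$ with $|\arg\lambda|\le3\pi/4$,*

$$\|A(\lambda+A)^{-1}G_i\|_X\le C|\lambda|^{-1/4},\qquad \|(\lambda+A)^{-1}D_iv\|_X\le C|\lambda|^{-1/2}\|v\|_X.$$

Proof: The field $z=A(\lambda+A)^{-1}G_i=G_i-\lambda(\lambda+A)^{-1}G_i$ lies in $G_i+V$ and satisfies $(z,(\lambda-\Delta)\varphi)=0$ for $\varphi\in\mathcal V$. For $|\lambda|\le1$ both claims follow from the uniform boundedness of $(\lambda+A)^{-1}:V'\to V$.

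Let $|\lambda|\ge1$, $\kappa=\sqrt\lambda$ and $K=|\kappa|$, so that $\operatorname{Re}\kappa\ge K/3$. Put $\|\varphi\|_\lambda=K\|\varphi\|+\|\nabla\varphi\|$. For $r\in V$, coercivity and (2.3) give

$$|(r,(\lambda-\Delta)\varphi)|\le N\|\varphi\|_\lambda\ \ \forall\varphi\in\mathcal V\quad\Longrightarrow\quad \|r\|_\lambda+K^{1/2}\|r\|_Y\le CN. \tag{3.2}$$

*Case (S).* The operator $D_i$ maps $L^2$ to $V'$ and $H^1$ to $L^2$. By (3.2), $(\lambda+A)^{-1}D_i$ has norm at most $C/K$ on $L^2$ and on $H^1$. By interpolation the same holds on $Y$.

For a layer, the only term of $D_i[\theta]$ containing $\partial_d\theta$ is $\chi(W_i\cdot\nabla d)\,\partial_d\theta\,\tau$. With $h=(W_i\cdot\nabla d)\theta$ on the collar and $h=0$ beyond it, we obtain

$$D_i[\theta]=\operatorname{curl}(\chi h)+F,\qquad \|h\|_{\mathcal B}+\|F\|\le C\|\theta\|_{\mathcal B}.$$

The contribution of $F$ is controlled by (3.2). Both claims therefore follow from one estimate. Suppose $z\in H^1$ is divergence free, has trace $\gamma\tau$, and satisfies $(z,(\lambda-\Delta)\varphi)=(\chi h,\operatorname{rot}\varphi)$ for $\varphi\in\mathcal V$. We show that

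$$\|z\|_X\le CN/K,\qquad N:=K^{1/2}\|\gamma\|_{H^2(\Gamma)}+\|h\|_{\mathcal B}. \tag{3.3}$$

Solve $\lambda\vartheta-\partial_d^2\vartheta=\partial_dh$ for $d>0$, with $\vartheta|_{d=0}=\gamma$. Subtracting $\gamma e^{-\kappa d}$ and using the Lax-Milgram lemma, we find

$$K\|\vartheta\|_{\mathcal B}+\|\partial_d\vartheta\|_{\mathcal B}\le CN.$$

The flux $J=\partial_d\vartheta+h$ satisfies $\partial_dJ=\lambda\vartheta$. Its trace $J_0$ at $d=0$ thus obeys

$$\|J_0\|_{H^2(\Gamma)}^2\le2\|J\|_{\mathcal B}\|\partial_dJ\|_{\mathcal B}\le CKN^2.$$

Let $\Psi$ be the primitive of $\vartheta$ in $d$ that vanishes at $d=0$, and put $\zeta=\chi\Psi$. Then $\lambda\Psi-\partial_d^2\Psi=h-J_0$. On the collar, $\Delta-\partial_d^2$ is a combination of $\partial_d$, $\partial_\sigma$ and $\partial_\sigma^2$ with smooth coefficients. Consequently

$$(\lambda-\Delta)\zeta=\chi h-\chi J_0+F_1,\qquad \operatorname{curl}\zeta=[\vartheta]+\rho,$$

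where $\|F_1\|+\|\rho\|_{H^1}\le C\|\vartheta\|_{\mathcal B}\le CN/K$. The difference $r=z-\operatorname{curl}\zeta$ belongs to $V$, and

$$|(r,(\lambda-\Delta)\varphi)|=|(\operatorname{curl}(\chi J_0),\varphi)-(F_1,\operatorname{rot}\varphi)|\le CK^{-1/2}N\|\varphi\|_\lambda.$$

By (3.2), $\|r\|_Y\le CN/K$. This proves (3.3).

*Case (C).* Here $D_i=0$, and we work at one corner as above. Put

$$\Theta=1-\frac{2\alpha}{\pi},\qquad E_j=1-e^{-\kappa x_j}\ \ (j=1,2),\qquad E_0=e^{-\kappa(x_1+x_2)},$$

$$\zeta_0=\kappa^{-1}\Theta E_1E_2+\Phi E_0,\qquad\zeta=\eta\zeta_0.$$

The function $\zeta_0-\Phi$ has bounded second derivatives, and it vanishes on both axes together with its normal derivative. Hence $r=z-\operatorname{curl}\zeta\in V$.

Let $\mu=\min\{1,1/(K|x|)\}$. We have

$$|\nabla\Theta|\le \frac C{|x|},\quad |\Theta|\le \frac{Cx_1}{|x|},\quad |\Theta-1|\le \frac{Cx_2}{|x|},\quad |E_j|\le C\min\{1,Kx_j\}\ \ (j=1,2).$$

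Differentiation then gives $|\zeta_0|\le C/K$ and $|\operatorname{curl}\zeta_0-e^{-\kappa x_2}e_1|\le C\mu$. Since $\|\mu\|_*+\|\gamma e^{-\kappa d}\|_{\mathcal B}\le CK^{-1/2}$, it follows that $\|\operatorname{curl}\zeta\|_X\le CK^{-1/2}$. By (3.2) it remains to prove

$$|((\lambda-\Delta)\zeta,\operatorname{rot}\varphi)|\le C\|\varphi\|_\lambda,\qquad\varphi\in\mathcal V. \tag{3.4}$$

From $\Delta\Theta=0$ and $(\lambda-\Delta)(E_1E_2)=\lambda(1-E_0)$ we obtain $(\lambda-\Delta)\zeta_0=\kappa\Theta-E_0\Delta\Phi+F_2$, where

$$F_2=-\frac2\kappa\nabla\Theta\cdot\nabla(E_1E_2)+E_0\big(2\kappa(\partial_1\Phi+\partial_2\Phi)-\lambda\Phi-\kappa\Theta\big).$$

We have $|F_2|\le CK\mu\,(e^{-Kx_1/4}+e^{-Kx_2/4})$, so $\|F_2\|\le C$. The functions $\zeta_0$, $\nabla\zeta_0$ and $(\eta-\eta(0))\Delta\Phi$ are uniformly bounded. Therefore

$$(\lambda-\Delta)\zeta=\kappa\eta(0)\Theta+\kappa(\eta-\eta(0))\Theta-\eta(0)E_0\Delta\Phi+F_3,\qquad\|F_3\|\le C.$$

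The first term drops out of (3.4) by (3.1). The second is $\kappa$ times a fixed $H^1$ function, and contributes at most $CK\|\varphi\|$. For the third, let $\chi_K(x)=\chi_0(K|x|)$, where $\chi_0$ is smooth, zero on $[0,1]$ and one on $[2,\infty)$. Write

$$E_0\Delta\Phi=\Delta\Phi-\chi_K\Delta\Phi+(E_0-1+\chi_K)\Delta\Phi.$$

Here $\Delta\Phi$ is harmonic and homogeneous of degree $-1$. So the first summand drops out, the gradient of the second has norm at most $CK$, and the third is bounded in $L^2$. This proves (3.4). □

We now pass to the time domain. Let $\mathcal X=L^4(0,T;X)$ and

$$(Zu)(t)=\sum_i\int_0^tAe^{-(t-t')A}G_i\,u_i(t')\,dt',\qquad (SF)(t)=\int_0^te^{-(t-t')A}F(t')\,dt'.$$

Put $\mathcal K_uv=S(D(u)v)$.

COROLLARY 3.2. *The operator $Z:\mathcal U\to\mathcal X$ is bounded. For each $u\in\mathcal U$, the operator $I+\mathcal K_u$ is invertible on $\mathcal X$ and on $L^4(0,T;L^2)$. The lifting*

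$$\Lambda(u)=(I+\mathcal K_u)^{-1}Zu$$

*is real analytic from $\mathcal U$ to $\mathcal X$, and it is bounded on balls together with each derivative. If $u^j\rightharpoonup u$ in $\mathcal U$, then $\Lambda(u^j)\to\Lambda(u)$ in $L^2(Q)$.*

Proof: Inverting the Laplace transform along the rays $|\arg\lambda|=3\pi/4$, we get from Lemma 3.1

$$\|Ae^{-tA}G_i\|_X\le Ct^{-3/4},\qquad\|e^{-tA}D_i\|_{\mathcal L(X)}\le Ct^{-1/2}.$$

The second bound also holds in $\mathcal L(L^2)$. By the Hardy-Littlewood-Sobolev inequality, convolution with $t^{-3/4}$ maps $L^2$ to $L^4$, and convolution with $t^{-1/2}$ maps $L^{4/3}$ to $L^4$. So $Z$ is bounded, and $\|\mathcal K_u\|\le C_0\|u\|_{\mathcal U}$ on both spaces.

If $\|u\|_{\mathcal U}\le\varrho$, cut $(0,T)$ into at most $1+4C_0^2\varrho^2$ intervals on which $u$ has norm at most $1/(2C_0)$. Since $\mathcal K_u$ is causal, Neumann series on the successive intervals invert $I+\mathcal K_u$, with a bound depending only on $\varrho$. Analyticity and the derivative bounds follow because $u\mapsto\mathcal K_u$ is linear.

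The operators $Z:\mathcal U\to L^2(Q)$ and $S:L^{4/3}(0,T;V')\to L^2(Q)$ are compact. Indeed, their kernels can be approximated by smooth kernels of finite rank, in $L^1(0,T;H)$ and $L^{4/3}(0,T;\mathcal L(V',H))$ respectively, and Young's inequality applies. Hence $\Lambda(u^j)=Zu^j-S(D(u^j)\Lambda(u^j))$ is precompact in $L^2(Q)$. Any limit $v$ lies in $L^4(0,T;L^2)$ and satisfies $(I+\mathcal K_u)v=Zu$, by weak-strong convergence of the product. Thus $v=\Lambda(u)$. □

**4. Well-Posedness and Curvature Results.** We call $y=\sum_iu_iW_i+v$ a *solution* of (2.1) if $v\in\mathcal X$ and

$$v=e^{-tA}y_0+Zu-S\big(D(u)v+B(v,v)\big). \tag{4.1}$$

By Lemma 2.1, $B(v,v)\in L^2(0,T;V')$.

For smooth $u$ with $u(0)=0$ this is the usual weak solution. In that case $Zu=\sum_i(u_iG_i-S(u_i'G_i))$, so $y-\sum_i u_i(W_i+G_i)$ lies in the energy class. Equation (4.1) is then the weak form of (2.1), because the terms involving only the potential flow are gradients.

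Following the splitting used in [1, 7], we look for $v$ in the form $\Lambda(u)+w$. Let $V_0$ be either $V$ or the span of finitely many fields $\psi^1,\dots,\psi^M\in V$. Let $P_0$ be the orthogonal projection in $H$ onto the closure of $V_0$, and put

$$\mathcal W_0=C([0,T];P_0H)\cap L^2(0,T;V_0)\cap H^1(0,T;V_0').$$

By (2.3), $\mathcal W_0\subset\mathcal X$ with a constant independent of $V_0$. Consider the problem

$$w'+Aw+D(u)w+B(\Lambda(u)+w,\Lambda(u)+w)=0\ \text{ in }V_0',\qquad w(0)=P_0y_0. \tag{4.2}$$

For finite-dimensional $V_0$ this is a system of $M$ ordinary differential equations, and we set

$$y^{POD}(u)=\sum_iu_iW_i+\Lambda(u)+w. \tag{4.3}$$

The model function $m(u)$ is (2.2) with $y^{POD}$ in place of $y$. The intended basis is a POD basis for snapshots of the full $w$ at the current control, but our bounds hold for any basis.

LEMMA 4.1. *Let $u\in\mathcal U$, $v\in\mathcal X$, $F\in L^2(0,T;V_0')$ and $w_0\in P_0H$. Then*

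$$w'+Aw+D(u)w+B(v,w)+B(w,v)=F\ \text{ in }V_0',\qquad w(0)=w_0$$

*has a unique solution in $\mathcal W_0$. The norm of the solution operator is bounded in terms of $\|u\|_{\mathcal U}$ and $\|v\|_{\mathcal X}$, independently of $V_0$.*

Proof: Lemma 2.1, (2.3) and Young's inequality give, at almost every time,

$$\|D(u)w\|_{V'}+\|B(v,w)\|_{V'}+\|B(w,v)\|_{V'}\le\tfrac14\|\nabla w\|+C\big(|u|+\|v\|_X^2\big)\|w\|. \tag{4.4}$$

The coefficient $|u|+\|v\|_X^2$ lies in $L^2(0,T)$. Testing with $w$ and applying Gronwall's lemma bounds $w$ in $L^\infty(0,T;H)\cap L^2(0,T;V)$. Then (4.4) bounds $w'$. This gives uniqueness, and existence by Galerkin approximation. □

LEMMA 4.2. *A field $v\in\mathcal X$ solves (4.1) if and only if $w=v-\Lambda(u)$ belongs to $\mathcal W_0$ and solves (4.2) with $V_0=V$.*

Proof: If $w$ solves (4.2), Duhamel's formula gives (4.1). Conversely, let $v$ solve (4.1). By Lemma 4.1 there is $\tilde w\in\mathcal W_0$ with $\tilde w'+A\tilde w+D(u)\tilde w=-B(v,v)$ and $\tilde w(0)=y_0$. The operator $I+\mathcal K_u$ maps both $\tilde w$ and $v-\Lambda(u)$ to $e^{-tA}y_0-SB(v,v)$. So they coincide. □

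We can now prove the main result.

THEOREM 4.3. *Assume (S) or (C), and let $y_0\in H$.*

*(a) For every $u\in\mathcal U$, problem (2.1) has exactly one solution $y(u)$ in the sense of (4.1). For every basis, $y^{POD}(u)$ exists and is unique.*

*(b) The maps $y,y^{POD}:\mathcal U\to L^2(Q)$ and $f,m:\mathcal U\to\mathbb R$ are real analytic. For $j\ge0$ and $\varrho>0$, their $j$-th derivatives are bounded on $\{\|u\|_{\mathcal U}\le\varrho\}$ by a constant independent of $M$ and of the basis.*

*(c) The functions $f$ and $m$ are weakly sequentially lower semicontinuous.*

Proof: By Lemma 4.2 it suffices to study (4.2). Write $\Lambda=\Lambda(u)$. Testing with $w$ and using $\langle B(w,w),w\rangle=0$, Lemma 2.1 and (4.4), we get

$$\frac{d}{dt}\|w\|^2+\|\nabla w\|^2\le C\big(|u|^2+\|\Lambda\|_X^4\big)\|w\|^2+C\|\Lambda\|_X^4.$$

By Corollary 3.2, Gronwall's lemma and the equation, $\|w\|_{\mathcal W_0}\le C(\varrho)$ for $\|u\|_{\mathcal U}\le\varrho$, independently of $V_0$.

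This gives global existence in finite dimensions. For $V_0=V$, take Galerkin approximations in the eigenbasis of $A$. By the Aubin-Lions lemma a subsequence converges strongly in $L^2(Q)$. The convection terms then converge against test fields in $\mathcal V$. They are bounded in $L^2(0,T;V')$, so they converge weakly there, and the limit solves (4.2). The difference of two solutions $w_1,w_2$ solves the homogeneous problem of Lemma 4.1 with $v=\Lambda+(w_1+w_2)/2$, so it vanishes. This proves (a).

The left side of (4.2) is analytic from $\mathcal W_0\times\mathcal U$ to $L^2(0,T;V_0')$. Its derivative in $w$, together with the initial condition, is an isomorphism by Lemma 4.1. The implicit function theorem shows that $u\mapsto w$ is analytic. For $j\ge1$, the $j$-th derivative of $w$ solves the problem of Lemma 4.1 with $v=\Lambda+w$ and zero initial value. The right side consists of terms $D(\cdot)\,\cdot$ and $B(\cdot,\cdot)$ applied to the directions, to derivatives of $\Lambda$, and to derivatives of $w$ of order below $j$. Induction on $j$ proves (b).

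Let $u^j\rightharpoonup u$. The corresponding $w^j$ are bounded in $\mathcal W_0$, hence precompact in $L^2(Q)$, and $\Lambda(u^j)\to\Lambda(u)$ in $L^2(Q)$. We pass to the limit in (4.2) as before and use uniqueness. The states converge weakly in $L^2(Q)$, which proves (c). □

Remark: By (b), $y(u)$ is the limit of the usual weak solutions along every sequence in $C_c^\infty(0,T)^n$ that tends to $u$ in $\mathcal U$. So it does not depend on our choice of $X$.

The curvature used in [3] is $\omega(m,u,s)=2\|s\|_{\mathcal U}^{-2}\big(m(u+s)-m(u)-m'(u)s\big)$. The number $b_k$ in [3, (4.11)] is one plus the largest modulus of certain such curvatures, taken along steps inside the trust regions up to iteration $k$. Taylor's formula and the direct method give the following consequence.

COROLLARY 4.4. *Assume (S) or (C).*

*(a) For $\alpha>0$, the functional $f(u)+\alpha\|u\|^2_{\mathcal U}$ has a minimizer. The functions $f$ and $m$ attain their minima on every closed ball of $\mathcal U$.*

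*(b) Run the TRPOD algorithm of [3] with the models (4.3) on a closed subspace of $\mathcal U$. Suppose all trust regions lie in $\{\|u\|_{\mathcal U}\le\varrho\}$. Then the Lipschitz constant of $\nabla f$ on this ball and all the numbers $b_k$ are bounded independently of the subspace and of the POD bases. In particular, hypothesis (4.12) of [3] holds.*

**5. Two Counterexamples.** The first example shows that the exponent in Theorem 4.3 is optimal. The second shows that the uniformity in the basis fails if the boundary data are lifted by a fixed field.

**Example 1.** Let $\Omega$ be the channel, $\Omega_{obs}=\Omega$ and $y_0=0$. The top wall is at rest, and the bottom wall slides with velocity $u_1(t)+u_2(t)\gamma(x_1)$. We assume that $\gamma$ is smooth with mean zero, and that its Fourier coefficients satisfy

$$\text{for every }a>0,\quad|\hat\gamma(k)|\ge e^{-k^a}\ \text{ for infinitely many }k\ge1. \tag{5.1}$$

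One such profile is $\gamma=\sum_{k\ge1}e^{-(\log k)^2}\cos kx_1$.

The first actuator will create a thin unstable shear layer, and the second will excite it. The use of rescaled inviscid instabilities in a boundary layer goes back to Grenier [9]. For the persistence of unstable eigenvalues at small viscosity, cf. [14]. Here both the layer and its perturbation must be produced from the wall.

Let $\mathcal E=H_0^1(0,\infty;\mathbb C)$, with variable $\xi$ and $H^1$ norm $\|\cdot\|_1$. Put $\Delta_1=\partial_\xi^2-1$. For real $U\in H^1(0,\infty)$ we define the bilinear forms

$$\langle\psi,\phi\rangle_1=\int\psi'\phi'+\psi\phi,\qquad \ell_U(\psi,\phi)=i\int U(\psi'\phi'+\psi\phi)-i\int U'\psi\phi'.$$

Then $|\ell_U(\psi,\phi)|\le C\|U\|_1\|\psi\|_1\|\phi\|_1$. We call $\lambda$ an *eigenvalue of $U$* if the form $a_\lambda=\lambda\langle\cdot,\cdot\rangle_1+\ell_U$ has a nontrivial kernel on $\mathcal E$.

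The map $\psi\mapsto U'\psi$ is compact from $\mathcal E$ to $L^2$. For $\operatorname{Re}\lambda>0$, the form $a_\lambda$ is therefore a compact perturbation of a coercive form, and it is Fredholm of index zero. It is invertible for large $\operatorname{Re}\lambda$. So the eigenvalues in the right half-plane are isolated and of finite multiplicity, and they persist under small $H^1$ perturbations of $U$.

LEMMA 5.1. *There is a real $h_1\in C_c^\infty(0,1)$ with the following property. Let $U(t,\xi)$ solve the heat equation on the half-line with $U(0,\cdot)=0$ and $U(t,0)=h_1(t)$. Then $U_0=U(1,\cdot)$ has an eigenvalue $\lambda_0$ with $\operatorname{Re}\lambda_0>0$.*

Proof: The sine transform of $U(1,\cdot)$ at frequency $\omega$ is a constant multiple of $\omega\int h_1(t)e^{-(1-t)\omega^2}dt$. If $F\in H^1_0$ is orthogonal to all these profiles, its sine transform satisfies $\int(1+\omega^2)\hat F(\omega)\,\omega e^{-t\omega^2}d\omega=0$ for $0<t<1$. Uniqueness for the Laplace transform gives $F=0$. So the profiles are dense in real $H_0^1(0,\infty)$, and it suffices to find one unstable profile in that space.

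Following Rayleigh [12], take the broken line $U=\max\{0,l-|\xi-l|\}$. With $\lambda=-ic$, the eigenvalue equation is $(U-c)\Delta_1\psi=U''\psi$, where $U''=-2\delta_l+\delta_{2l}$. Let $\mathcal G$ be the Dirichlet Green function of $-\Delta_1$, and put $\mathcal G_{ij}=\mathcal G(il,jl)$. A nonzero combination of $\mathcal G(\cdot,l)$ and $\mathcal G(\cdot,2l)$ solves the equation if $c$ is an eigenvalue of

$$\begin{pmatrix}l-2\mathcal G_{11}&-2\mathcal G_{12}\\ \mathcal G_{12}&\mathcal G_{22}\end{pmatrix},\qquad \mathcal G_{jj}=\frac{1-e^{-2jl}}2,\quad \mathcal G_{12}>0.$$

The diagonal entries coincide for some $l\in(1,3/2)$. Then $c=\mathcal G_{22}+i\sqrt2\,\mathcal G_{12}$ is an eigenvalue, and $\operatorname{Re}\lambda>0$. □

From now on $a_\lambda$ refers to the smooth profile $U_0$. For $\varepsilon>0$ and $k\ge1/\varepsilon$, put

$$a_\lambda^\varepsilon(\psi,\phi)=a_\lambda(\psi,\phi)+\varepsilon\int_0^k\Delta_1\psi\,\Delta_1\phi,\qquad \mathcal E_k=H_0^2(0,k)\subset\mathcal E.$$

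LEMMA 5.2. *The following statements hold as $\varepsilon\to0$, uniformly in $k\ge1/\varepsilon$.*

*(a) Let $\beta>0$, and let $\Pi\subset\{\operatorname{Re}\lambda\ge\beta\}$ be closed and free of eigenvalues of $U_0$. For small $\varepsilon$,*

$$\|\psi\|_1\le C\sup_{0\ne\phi\in\mathcal E_k}\frac{|a_\lambda^\varepsilon(\psi,\phi)|}{\|\phi\|_1},\qquad\psi\in\mathcal E_k,\ \lambda\in\Pi.$$

*(b) There are $\lambda_\varepsilon\to\lambda_0$ and $\phi_\varepsilon\in\mathcal E_k$ with $\|\phi_\varepsilon\|_1=1$ and $a^\varepsilon_{\lambda_\varepsilon}(\cdot,\phi_\varepsilon)=0$ on $\mathcal E_k$.*

*(c) These functions satisfy $|\phi_\varepsilon''(0)|\to\infty$.*

Proof: (a) Otherwise there is a sequence with $\varepsilon\to0$ and $\|\psi\|_1=1$ along which the supremum tends to zero. Testing with $\bar\psi$ shows that $\lambda$ and $\varepsilon\|\Delta_1\psi\|^2$ stay bounded, and that $\beta\le\|U_0'\psi\|+o(1)$. By compactness, a subsequence of the $\psi$ has a nonzero weak limit. Testing with $C_c^\infty(0,\infty)$ shows that this limit is an eigenfunction for a point of $\Pi$, a contradiction.

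(b) On $\mathcal E_k$ the forms $a_\lambda^\varepsilon$ are Fredholm of index zero. Suppose that, along a sequence, they are invertible throughout a small closed disc about $\lambda_0$ whose boundary contains no eigenvalue of $U_0$. Let $F\in\mathcal E'$. Part (a) on the boundary circle and the maximum principle bound the solutions of $a_{\lambda_0}^\varepsilon(\psi,\cdot)=F$ in $\mathcal E$. A weak limit solves $a_{\lambda_0}(\psi,\cdot)=F$. Thus $a_{\lambda_0}$ is surjective, which is impossible for an operator of index zero with a kernel.

(c) Suppose $\phi_\varepsilon''(0)$ stays bounded along a sequence. As in (a), $\varepsilon\|\Delta_1\phi_\varepsilon\|^2$ is bounded and a subsequence has a weak limit $\phi\ne0$. The equation for $\phi_\varepsilon$ reads

$$\varepsilon\Delta_1^2\phi_\varepsilon=(\lambda_\varepsilon+iU_0)\Delta_1\phi_\varepsilon+2iU_0'\phi_\varepsilon'. \tag{5.2}$$

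Hence $q=\Delta_1\phi_\varepsilon-\phi_\varepsilon''(0)$ vanishes at $0$ and solves $(\lambda_\varepsilon+\varepsilon+iU_0)q-\varepsilon q''=F$, with $F$ bounded in $L^2(0,2)$. Take $\chi_1\in C_c^\infty[0,2)$ equal to one on $[0,1]$. Testing with $\chi_1^2\bar q$ gives

$$\operatorname{Re}\lambda_\varepsilon\,\|\chi_1q\|^2\le\|\chi_1F\|\,\|\chi_1q\|+\varepsilon\|\chi_1'q\|^2.$$

The last term is bounded, so $\phi_\varepsilon$ is bounded in $H^2(0,1)$. Therefore $\phi(0)=\phi'(0)=0$. But $\phi$ solves the regular second order equation obtained from (5.2) at $\varepsilon=0$. So $\phi=0$, a contradiction. □

THEOREM 5.3. *In Example 1 there are $u^j,s^j\in C_c^\infty(0,T)^2$ such that*

$$\|u^j\|_{L^p}\to0\ \text{ for every }1\le p<2,\qquad\|s^j\|_{L^\infty}\le1,\qquad\|y'(u^j)s^j\|_{L^2(Q)}\to\infty.$$

*For all $y^d$ in a dense $G_\delta$ subset of $L^2(Q)$, we have $\sup_j|f'(u^j)s^j|=\infty$. For these targets and $1\le p<2$, neither $f$ nor $f'$ is Lipschitz with respect to $L^p$ on the smooth controls in any $L^p$ ball about $0$.*

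Proof: Choose a real $h_2\in C_c^\infty(0,1)$, $|h_2|\le1$, whose Laplace transform satisfies $\hat h_2(\lambda_0)\ne0$. For large $R=1/\varepsilon$ and an integer $k\ge R$, put

$$u(t)=\big(Rk\,h_1(k^2t),\,0\big),\qquad s(t)=\big(0,\,h_2(R(k^2t-1))\big).$$

We claim that there is $c>0$ such that, for all large $R$ and all $k\ge R$,

$$\|y'(u)s\|_{L^2(Q)}\ge|\hat\gamma(k)|\,k^{-2}e^{cR}. \tag{5.3}$$

The state is the shear flow $y(u)=Rk\,U_k(k^2t,kx_2)e_1$. Here $U_k$ solves the heat problem of Lemma 5.1 on $(0,k)$, with zero boundary value at $k$. Up to time 2, $U(\cdot,k)$ and its time derivative are exponentially small in $k^2$. Hence so is $U_k-U$ in $H^1(0,k)$.

Use $\xi=kx_2$ and the new time $R(k^2t-1)$, again denoted by $t$. The profile $\tilde U(t)=U_k(1+\varepsilon t,\cdot)$ satisfies

$$\|\tilde U(t)-U_0\|_{H^1(0,k)}\le C\varepsilon(1+t),\qquad0\le t\le R. \tag{5.4}$$

The Fourier modes of the linearized equations decouple. The $k$-th coefficient of $y'(u)s$ is $\hat\gamma(k)(\psi_\xi,-i\psi)$, where $\psi=0$ for $t\le0$ and

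$$\langle\psi_t,\phi\rangle_1+\varepsilon\int\Delta_1\psi\,\Delta_1\phi+\ell_{\tilde U(t)}(\psi,\phi)=0,\qquad\phi\in\mathcal E_k.$$

The boundary conditions are $\psi=0$, $\psi_\xi=h_2(t)$ at $\xi=0$, and $\psi=\psi_\xi=0$ at $\xi=k$.

Choose $\beta\in(0,\operatorname{Re}\lambda_0/2)$ so that no eigenvalue of $U_0$ lies on $\operatorname{Re}\lambda=\beta$. Let $t_1=\delta R$, with a small $\delta>0$ fixed below. Suppose that, along a sequence with $R\to\infty$,

$$\|\psi\|_{L^2(0,t_1;\mathcal E)}\le e^{\beta t_1}. \tag{5.5}$$

Let $\Psi=\chi_2(t)\psi$, where $\chi_2$ decreases smoothly from one to zero on $[t_1-1,t_1]$ with $|\chi_2'|\le2$. On $\mathcal E_k$ we have

$$\langle\Psi_t,\cdot\rangle_1+a_0^\varepsilon(\Psi,\cdot)=F_1+F_2,\qquad F_1=\ell_{U_0-\tilde U}(\Psi,\cdot),\quad F_2=\chi_2'\langle\psi,\cdot\rangle_1.$$

We measure functionals in the norm dual to $\|\cdot\|_1$. By (5.4) and (5.5),

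$$\|F_1(t)\|\le C\varepsilon(1+t)\|\Psi(t)\|_1,\qquad\|e^{-\beta t}F_2\|_{L^2}\le C.$$

All these functions have compact support in time. Their Laplace transforms satisfy $a_\lambda^\varepsilon(\hat\Psi(\lambda),\cdot)=\hat F_1(\lambda)+\hat F_2(\lambda)$ for every $\lambda$.

Fix $b\in C_c^\infty[0,1)$ with $b(0)=0$ and $b'(0)=1$. Then $\hat\Psi(\lambda)-\hat h_2(\lambda)b\in\mathcal E_k$, and $|a_\lambda^\varepsilon(b,\phi)|\le C(1+|\lambda|)\|\phi\|_1$ for $\phi\in\mathcal E_k$. Lemma 5.2(a) and Plancherel's theorem on $\operatorname{Re}\lambda=\beta$ give

$$N:=\|e^{-\beta t}\Psi\|_{L^2(0,\infty;\mathcal E)}\le C+C(\varepsilon+\delta)N,$$

with $C$ independent of $\delta$. We fix $\delta$ so small that this bounds $N$.

Now evaluate the transformed equation at $\lambda_\varepsilon$ and test with $\phi_\varepsilon$. Integration by parts and (5.2) give $a^\varepsilon_{\lambda_\varepsilon}(b,\phi_\varepsilon)=-\varepsilon\phi_\varepsilon''(0)$. Since $\operatorname{Re}\lambda_\varepsilon\ge2\beta$ for small $\varepsilon$,

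$$\varepsilon|\hat h_2(\lambda_\varepsilon)|\,|\phi_\varepsilon''(0)|\le\|\hat F_1(\lambda_\varepsilon)\|+\|\hat F_2(\lambda_\varepsilon)\|\le C\varepsilon N+Ce^{-\beta\delta/\varepsilon}\le C\varepsilon.$$

This contradicts Lemma 5.2(c). So (5.5) fails for all large $R$. Returning to the original variables multiplies the squared norm by $(Rk^3)^{-1}\ge k^{-4}$. This proves (5.3) with $c=\beta\delta$.

By (5.1), for large $j$ we can choose $k_j$ with $|\hat\gamma(k_j)|\ge\exp(-k_j^{1/j})$ and $k_j^{1/j}\ge j+\log k_j$. Take $R_j=k_j^{2/j}$. Then the right side of (5.3) tends to infinity, while

$$\|u^j\|_{L^p}=R_jk_j^{1-2/p}\|h_1\|_{L^p}\to0\qquad(p<2).$$

Finally, $y(u^j)$ is independent of $x_1$, and $y'(u^j)s^j$ has mean zero in $x_1$. Hence $f'(u^j)s^j=-(y^d,y'(u^j)s^j)_{L^2(Q)}$. The Banach-Steinhaus theorem provides the dense $G_\delta$ set. Since $f'(0)s^j$ is bounded, the last assertion follows. □

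Remark: The control in (5.3) has $L^2$ norm $R\|h_1\|_{L^2}$. Taking $k=\lceil R\rceil$ and the explicit $\gamma$ above shows that the bound for $y'$ in Theorem 4.3 must in general grow at least exponentially with $\varrho$.

**Example 2.** Assume (S) with one tangential actuator $g\ne0$, $y_0=0$ and $\Omega_{obs}=\Omega$. A standard way to obtain a reduced control model is to insert $y=u(t)G+w$, $w\in V_0$, into (2.1) and project onto $V_0$. We take for $G$ the steady Stokes flow, and call the resulting model function $\tilde m$.

PROPOSITION 5.4. *There are a smooth target $y^d$ and two-dimensional spaces $V_0\subset\mathcal V$ for which $\sup_s|\tilde m''(0)(s,s)|/\|s\|_{L^2}^2$ is arbitrarily large.*

Proof: Put $\tilde G=G-P_0G$ and write $y=u\tilde G+a$ with $a\in V_0$. The model becomes

$$(a',\psi)+(\nabla a,\nabla\psi)+u(\nabla\tilde G,\nabla\psi)+\langle B(y,y),\psi\rangle=0\quad(\psi\in V_0),\qquad a(0)=0.$$

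Take $s_j=\sqrt2\sin jt$, so that $s_j\rightharpoonup0$ and $s_j^2\rightharpoonup1$. The derivative of $a$ at $u=0$ in the direction $s_j$ tends to zero uniformly in time. Differentiating twice therefore gives

$$\tilde m''(0)(s_j,s_j)\to T\|\tilde G\|^2-(y^d,a_2)_{L^2(Q)}, \tag{5.6}$$

where $a_2(0)=0$ and $(a_2',\psi)+(\nabla a_2,\nabla\psi)=-2\langle B(\tilde G,\tilde G),\psi\rangle$ for $\psi\in V_0$.

Choose nonzero $\varphi_1,\varphi_2\in\mathcal V$ with $(G,\varphi_1)\ne0$, whose supports are disjoint and avoid a point $x_0\in\Omega$. Choose divergence free $v_1,v_2\in C_c^\infty(\mathbb R^2)$, with $v_1$ even, $v_2$ odd and $b_0=\langle B(v_1,v_1),v_2\rangle\ne0$. Such fields arise by even and odd extension of any pair with $b_0\neq0$ supported in $x_1>0$. For small $h$, let $V_0$ be spanned by

$$\psi^1=\varphi_1+h^{-1}v_1\Big(\frac{x-x_0}h\Big),\qquad\psi^2=\varphi_2+v_2\Big(\frac{x-x_0}h\Big),$$

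and let $y^d=\varphi_2$.

The two fields are orthogonal in $H$ and in $V$, and $(y^d,\psi^1)=0$. So only the $\psi^2$ component of $a_2$ enters (5.6). It solves a scalar equation whose coefficients $\|\psi^2\|^2$ and $\|\nabla\psi^2\|^2$ have positive limits as $h\to0$. Up to a uniformly bounded field, $\tilde G$ equals $-c_hh^{-1}v_1((x-x_0)/h)$, where $c_h=(G,\psi^1)/\|\psi^1\|^2$ has a nonzero limit. Hence

$$\langle B(\tilde G,\tilde G),\psi^2\rangle=c_h^2b_0h^{-1}+O(1).$$

Since $\|\tilde G\|\le\|G\|$, the limit in (5.6) has modulus at least $c/h$ for small $h$, while $\|s_j\|_{L^2}^2\to T$. □

**6. Discussion and Concluding Remarks.** For the class of problems considered here, $L^2$ is the weakest of the norms $L^p$ in which the objective is always smooth with bounds on balls. It also suffices as a control cost for the existence of optimal controls, so no time derivative of the control needs to be penalized.

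For sliding walls, $\Lambda=Z$ is a convolution whose kernel is independent of the iteration and can be computed once. With blowing or suction, $\Lambda(u)$ requires a linear full order solve for each control, and (4.3) is then mainly of theoretical use.

Several restrictions remain. Corollary 4.4 assumes that the trust regions stay bounded. It does not address the gradient accuracy condition (4.10) of [3], or the discretization of the state equation. Theorem 5.3 uses two actuators, one of them in no Gevrey class. We do not know the optimal exponent for a single actuator or for analytic profiles. Finally, the spaces in Proposition 5.4 are constructed by hand. They exclude a curvature bound valid for all bases with that fixed lifting, but we do not claim that they arise from snapshots of a flow.

REFERENCES

[1] A. Agresti, A. Blessing and E. Luongo, *Global well-posedness of 2D Navier-Stokes with Dirichlet boundary fractional noise*, arXiv:2407.03988.

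[2] H. Amann, *Navier-Stokes equations with nonhomogeneous Dirichlet data*, J. Nonlinear Math. Phys., **10**, Suppl. 1 (2003), pp. 1-11.

[3] E. Arian, M. Fahl and E.W. Sachs, *Trust-region proper orthogonal decomposition for flow control*, ICASE Report 2000-25, NASA Langley Research Center, Hampton, 2000.

[4] X. Bai, S. Li and X. Su, *On well-posedness theory of very weak solutions to Navier-Stokes equations on irregular domains with nonhomogeneous Dirichlet boundary data*, arXiv:2607.23234.

[5] J. Bergh and J. Löfström, *Interpolation Spaces*, Springer, 1976.

[6] R. Farwig, G.P. Galdi and H. Sohr, *Very weak solutions of stationary and instationary Navier-Stokes equations with nonhomogeneous data*, in Nonlinear Elliptic and Parabolic Problems, Birkhäuser, 2005.

[7] R. Farwig, H. Kozono and H. Sohr, *Global weak solutions of the Navier-Stokes equations with nonhomogeneous boundary data and divergence*, Rend. Semin. Mat. Univ. Padova, **125** (2011), pp. 51-70.

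[8] A.V. Fursikov, M.D. Gunzburger and L.S. Hou, *Boundary value problems and optimal boundary control for the Navier-Stokes system: the two-dimensional case*, SIAM J. Control Optim., **36** (1998), pp. 852-894.

[9] E. Grenier, *On the nonlinear instability of Euler and Prandtl equations*, Comm. Pure Appl. Math., **53** (2000), pp. 1067-1091.

[10] K. Kunisch and S. Volkwein, *Proper orthogonal decomposition for optimality systems*, ESAIM: M2AN, **42** (2008), pp. 1-23.

[11] M.C. Lopes Filho, A.L. Mazzucato, H.J. Nussenzveig Lopes and M. Taylor, *Vanishing viscosity limits and boundary layers for circularly symmetric 2D flows*, Bull. Braz. Math. Soc., **39** (2008), pp. 471-513.

[12] Lord Rayleigh, *On the stability, or instability, of certain fluid motions*, Proc. London Math. Soc., **11** (1880), pp. 57-70.

[13] J.-P. Raymond, *Stokes and Navier-Stokes equations with nonhomogeneous boundary conditions*, Ann. Inst. H. Poincaré Anal. Non Linéaire, **24** (2007), pp. 921-951.

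[14] R. Shvydkoy and S. Friedlander, *The unstable spectrum of the Navier-Stokes operator in the limit of vanishing viscosity*, Ann. Inst. H. Poincaré Anal. Non Linéaire, **25** (2008), pp. 713-724.

[15] G.I. Taylor, *On scraping viscous fluid from a plane surface*, in Miszellaneen der Angewandten Mechanik, Akademie-Verlag, 1962.

[16] R. Temam, *Navier-Stokes Equations: Theory and Numerical Analysis*, North-Holland, 1977.

[17] M.J. Zahr and C. Farhat, *Progressive construction of a parametric reduced-order model for PDE-constrained optimization*, arXiv:1407.7618.
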